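# Polynomial Smoothed Complexity of the Self-Adaptive Inertial Extragradient Method for Pseudomonotone Equilibrium Problems with Lipschitz, Nonvanishing Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pseudomonotone equilibrium problems on a compact convex subset of $\mathbb R^d$. The bifunction is convex in its second argument, its gradient in that argument is Lipschitz, and this gradient does not vanish on the diagonal near the feasible set. We perturb the problem by a random affine change of variables of size $\sigma$, which preserves pseudomonotonicity. With probability at least $1-\delta$, the perturbed problem has a unique solution and a global Lipschitz error bound. The constant is polynomial in $d$, $1/\sigma$, $1/\delta$ and the ratio of the Lipschitz constant to the least gradient norm. Consequently, the self-adaptive inertial subgradient extragradient method, with geometrically decreasing inertial tolerances, comes within distance $\varepsilon$ of this solution after a polynomial multiple of $\log(1/\varepsilon)$ iterations. No monotonicity, strong pseudomonotonicity or polyhedrality is assumed. Examples show that the nonvanishing condition cannot be omitted and that the error bound has the optimal dependence on $\sigma$ and $\delta$.

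**Keywords:** pseudomonotone bifunction; equilibrium problems; error bound; smoothed analysis; linear convergence

## 1. Introduction

Throughout, $d\ge2$ and $\mathcal C$ is a nonempty compact convex subset of $\mathbb R^d$, scaled to lie in the closed unit ball. A bifunction $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ that vanishes on the diagonal is called, on a convex set $\Omega$:

(1) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in\Omega$;

(2) *strongly pseudomonotone* if, for some $c>0$, $f(x,y)\ge0$ implies $f(y,x)\le-c\|x-y\|^2$ for all $x,y\in\Omega$;

(3) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in\Omega$.

Each of (1) and (2) implies (3). An operator $K$ is given the same name as the bifunction $\langle K(x),y-x\rangle$. The *equilibrium problem* [2] is to

$$\text{find } u^*\in\mathcal C\text{ such that } f(u^*,y)\ge0,\quad\forall y\in\mathcal C, \tag{1}$$

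and its solution set is written $EP(f,\mathcal C)$.

Korpelevich's extragradient method [3] was extended to (1) by Tran, Muu and Nguyen [4]. Bantaojai et al. [1] combined it with the half-space step of [5], the self-adaptive stepsize of [6] and the inertial rule of [7]. Their theorem gives convergence on pseudomonotone problems, but no rate. Their experiments are fast: no run takes more than 116 iterations, and the counts barely change between dimensions 50 and 200.

The usual proofs of linear convergence assume strong pseudomonotonicity [8] or an error bound [9,10]. Some such assumption is necessary in the worst case (Example 2). We ask whether the slow instances are exceptional, and how large the error bound constant of a typical pseudomonotone problem is.

Smoothed analysis [11] makes this question precise: one perturbs an arbitrary instance slightly and at random. The closest earlier results are the following.

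- Anagnostides and Sandholm [12] proved a polynomial smoothed error bound, and hence a polynomial multiple of $\log(1/\varepsilon)$ for the extragradient method, for matrix games with perturbed payoffs.
- The preprint [13] treats Frank–Wolfe dynamics for strongly monotone linear operators on perturbed polytopes.
- Attias et al. [14] treat general smooth maps, with exponential dependence on the dimension.
- For a maximal monotone operator, Mignot's theorem [15] gives a local error bound after almost every constant shift, without a quantitative constant. See [16] for convex minimization.
- Under the Minty condition, an ellipsoid-type method has worst-case polynomial complexity [17]. It controls the gap, not the distance to a solution.

For the pseudomonotone class, the standard perturbation is unavailable. Already for the first test problem of [1], almost every constant shift of the operator destroys pseudomonotonicity (Example 1). We therefore perturb by substitution:

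$$f(x,y)\ \longmapsto\ f(Ax,Ay),$$

where $A$ is a random affine map close to the identity. This preserves pseudomonotonicity and leaves $\mathcal C$ unchanged. Equivalently, it keeps $f$ and moves the feasible set to $A(\mathcal C)$.

Suppose that $\nabla_2f$ is $L$-Lipschitz, and that $f$ is pseudomonotone with $\|\nabla_2f(z,z)\|\ge m>0$ near $\mathcal C$. Put $\Lambda=\max\{1,2L/m\}$. Theorem 1 shows that, with probability at least $1-\delta$, the perturbed problem has a global error bound with constant

$$O\big(\Lambda^3d^{11/2}/(\sigma\delta)\big).$$

Theorem 2 deduces that the method of [1], with geometric inertial tolerances, needs $O(\Lambda^8d^{11}(\sigma\delta)^{-2}\log(1/\varepsilon))$ iterations. To our knowledge, this is the first polynomial smoothed bound for pseudomonotone problems that are not monotone.

The proof studies the solution as a function of one row of $A$. This set-valued map need not be monotone, but its failure to be monotone is confined to a single direction. A normalized version of Minty's change of variables [18] then converts a violation of the error bound into an excess of volume, which is rare by the maximal inequality of Stein and Strömberg [19]. Controlling distortion by the maximal function of a volume is a classical device in geometric analysis [20], and normalized proximal steps appear in [21] for minimization.

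Section 2 collects the tools and assumptions. Section 3 proves the error bound, and Section 4 analyzes the algorithm. Section 5 gives applications, and Section 6 contains examples showing the limits of the results.

## 2. Background

Put $D=d+1$. Norms are Euclidean, matrices carry the operator norm, and $N_{\mathcal C}(x)$ is the normal cone. We write $|E|$ for Lebesgue measure, $B(p,\rho)$ for an open ball in $\mathbb R^D$, and $B_\rho=B(0,\rho)$. For $x\in\mathcal C$, let

$$\hat x=(x,1)\in\mathbb R^D,\qquad X=\hat x/\|\hat x\|.$$

In the same way, $X'$ and $Y$ are the unit vectors associated with $x'$ and $y$. Note that $1\le\|\hat x\|\le\sqrt2$.

**Lemma 1** ([22], Chapter 2)**.** *Let $F$ be continuous on a nonempty compact convex set $Q\subset\mathbb R^d$. The set of $x\in Q$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in Q$ is nonempty and compact. It is convex if $F$ is pseudomonotone on $Q$.*

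**Lemma 2** ([19])**.** *There is an absolute constant $c_*\ge1$ with the following property. For every finite Borel measure $V$ on $\mathbb R^D$ and every $t>0$,*

$$\Big|\Big\{p:\ \sup_{\rho>0}\frac{V(B(p,\rho))}{|B_\rho|}>t\Big\}\Big|\le\frac{c_*D}{t}\,V(\mathbb R^D).$$

The result is stated in [19] for integrable densities. It extends to measures by mollification and Fatou's lemma, because the measure of an open ball is lower semicontinuous under weak convergence.

**Lemma 3.**

(i) *For $x,y\in\mathcal C$, we have $\frac12\|x-y\|\le\|X-Y\|\le\|x-y\|$.*

(ii) *For a unit vector $X\in\mathbb R^D$ and $0<\xi\le\frac12$, the slab $\{u\in B_\rho:|\langle u,X\rangle|\le\xi\rho/\sqrt D\}$ has measure greater than $\frac23\xi|B_\rho|$.*

**Proof.** (i) Projection onto the unit ball is nonexpansive, which gives the upper bound. For the lower bound, $\|X-Y\|\ge\|X\wedge Y\|\ge\frac12\|\hat x\wedge\hat y\|\ge\frac12\|x-y\|$.

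(ii) Take $\rho=1$. The slab contains an open cylinder of height $2\xi/\sqrt D$ and radius $(1-\xi^2/D)^{1/2}$. The ratio of the volumes of the unit balls of $\mathbb R^{D-1}$ and $\mathbb R^D$ is at least $\sqrt{D/(2\pi)}$. Hence the slab fills a fraction at least $2\xi(2\pi)^{-1/2}(1-\xi^2/2)>\frac23\xi$. $\square$

Fix $R\in(0,1]$ and let $\Omega=\{z:\operatorname{dist}(z,\mathcal C)<R\}$. We impose the following conditions.

(A1) $f(z,z)=0$ for all $z$, and $f$ is pseudomonotone on $\Omega$.

(A2) Each $f(z,\cdot)$ is convex and differentiable, and for some $L>0$ and all arguments,
$$\|\nabla_2f(z,y)-\nabla_2f(z',y')\|\le L(\|z-z'\|+\|y-y'\|).$$

(A3) The operator $K(z)=\nabla_2f(z,z)$ satisfies $\|K(z)\|\ge m>0$ on $\Omega$.

Condition (A2) holds for Lipschitz variational inequalities and for the Nash–Cournot bifunction in [1]. Condition (A3) says that there is no unconstrained equilibrium near $\mathcal C$, so the constraints matter.

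By convexity, $f(z,y)\ge\langle K(z),y-z\rangle$, and so $K$ is pseudomonotone on $\Omega$. Its direction field

$$\nu=K/\|K\|$$

is pseudomonotone and $\Lambda$-Lipschitz on $\Omega$, where $\Lambda=\max\{1,2L/m\}$. Indeed, $m\nu$ is the projection of $K$ onto the ball of radius $m$.

For a matrix $Z\in\mathbb R^{d\times D}$, define

$$A_Zx=x+Z\hat x,\qquad f_Z(x,y)=f(A_Zx,A_Zy),$$

and let $M_Z$ be the linear part of $A_Z$. Call $Z$ *admissible* if $\|Z\|\le R/2$. In that case $A_Z(\mathcal C)\subset\Omega$ and $\|M_Z\|\le\frac32$. For $x\in\mathcal C$, put

$$\nu_Z(x)=M_Z^\top\nu(A_Zx),\qquad r_Z(x)=\operatorname{dist}\big(0,\nu_Z(x)+N_{\mathcal C}(x)\big).$$

The operator $\nu_Z$ is continuous and pseudomonotone on $\mathcal C$, and

$$S(Z):=EP(f_Z,\mathcal C)=\{x\in\mathcal C:r_Z(x)=0\}.$$

By Lemma 1, $S(Z)$ is nonempty, compact and convex. The graph of $S$ is closed.

**Perturbation model.** Let $0<\sigma\le R/(4\sqrt d)$. The $d$ rows of $Z$ are independent and uniformly distributed in $B_\sigma$. In particular, $\|Z\|\le R/4$.

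## 3. Error Bound for the Perturbed Problem

This section uses only that $\nu$ is a pseudomonotone, $\Lambda$-Lipschitz field of unit vectors on $\Omega$, with $\Lambda\ge1$. For $\theta\ge0$, put

$$\psi_\theta(a)=\min\{a\exp(-\theta),\,a\exp(\theta)\}.$$

This function is increasing and positively homogeneous in $a$. The first lemma is an integrated form of the first-order criterion for pseudomonotonicity [23].

**Lemma 4.** *For $z,z'\in\Omega$ and $\theta=\Lambda\|z'-z\|$,*

$$\langle\nu(z'),z'-z\rangle\ge\psi_\theta\big(\langle\nu(z),z'-z\rangle\big).$$

**Proof.** Let $v=z'-z$ and $\phi(t)=\langle\nu(z+tv),v\rangle$, which is Lipschitz on $[0,1]$. Fix $t<1$, and put $y=z+tv$ and $v^\perp=v-\phi(t)\nu(y)$. For small $s>0$,

$$\begin{aligned}
\phi(t+s)-\phi(t)={}&\langle\nu(y+sv)-\nu(y+sv^\perp),v\rangle+\langle\nu(y+sv^\perp)-\nu(y),v^\perp\rangle\\
&+\phi(t)\langle\nu(y+sv^\perp)-\nu(y),\nu(y)\rangle .
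\end{aligned}$$

The first term is at least $-s\theta|\phi(t)|$. The second is nonnegative by pseudomonotonicity, since $\langle\nu(y),v^\perp\rangle=0$. The third equals $-\frac12\phi(t)\|\nu(y+sv^\perp)-\nu(y)\|^2=O(s^2)$. Hence $\phi'\ge-\theta|\phi|$ almost everywhere.

The function $\chi(t)=\psi_{\theta t}(\phi(0))$ solves $\chi'=-\theta|\chi|$ with $\chi(0)=\phi(0)$. Gronwall's inequality for $\max\{\chi-\phi,0\}$ gives $\phi(1)\ge\chi(1)$. $\square$

Next, an approximate solution is an exact solution of a nearby problem.

**Lemma 5.** *Let $Z$ be admissible, $x\in\mathcal C$ and $w\in\nu_Z(x)+N_{\mathcal C}(x)$. Let $e$ be a unit vector with $a=\langle\nu(A_Zx),e\rangle>0$. Put*

$$g=a^{-1}\big(-w,\langle w,x\rangle\big)\in\mathbb R^D,\qquad Z'=Z+eg^\top .$$

*Then $\|g\|\le\sqrt2\|w\|/a$ and $A_{Z'}x=A_Zx$. If $Z'$ is admissible, then $x\in S(Z')$.*

**Proof.** The bound on $g$ follows from $\|x\|\le1$. We have $A_{Z'}y=A_Zy-a^{-1}\langle w,y-x\rangle e$ for all $y$. Therefore $A_{Z'}x=A_Zx$ and $\nu_{Z'}(x)=\nu_Z(x)-w\in-N_{\mathcal C}(x)$. $\square$

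We now vary $Z$ in one output direction. Fix a unit vector $e\in\mathbb R^d$, numbers $k\in(0,\frac13]$ and $\sigma\in(0,R/4]$, and a family

$$Z(p)=Z^\circ+ep^\top,\qquad\text{with }\|Z(p)\|\le R/4\text{ whenever }\|p\|\le\sigma .$$

Abbreviate the objects attached to $Z(p)$ by $A_p,M_p,\nu_p,r_p,S(p)$. Define

$$\gamma(p,x)=\langle\nu(A_px),e\rangle,\qquad H=\frac{8\Lambda}{k},\qquad h=\frac\sigma D,\qquad \rho_*=\frac{h}{3H^2\sqrt D}.$$

The matrix $Z(p)$ is admissible for $\|p\|\le\sigma+2h$. Our change of variables is

$$\Phi(p,x)=p-hX.$$

**Lemma 6.** *Let $\|p\|,\|p'\|\le\sigma+2h$, and let $x,x'\in\mathcal C$ satisfy $\gamma(p,x)\ge k$, $\gamma(p',x')\ge k$ and*

$$\langle\nu_p(x),x'-x\rangle\ge0,\qquad\langle\nu_{p'}(x'),x-x'\rangle\ge0. \tag{2}$$

*Put $\Delta\beta=\Phi(p',x')-\Phi(p,x)$ and $\tau=\frac12\langle\Delta\beta,X+X'\rangle$. Then*

$$\|p'-p\|^2+\tfrac12h^2\|X'-X\|^2\le\|\Delta\beta\|^2+4H^2\tau^2. \tag{3}$$

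*In particular,*

$$h\|X'-X\|\le3H\|\Delta\beta\|. \tag{4}$$

**Proof.** Let $\Delta$ denote a primed quantity minus the unprimed one, and put

$$z=A_px,\quad z'=A_{p'}x',\quad\alpha=\langle\Delta p,X'\rangle,\quad\alpha'=\langle\Delta p,X\rangle .$$

Since $X$ and $X'$ are unit vectors, $\langle\Delta X,X+X'\rangle=0$. Thus $\tau=\frac12(\alpha+\alpha')$. We first prove that

$$\langle\Delta p,\Delta X\rangle=\alpha-\alpha'\le H|\tau|\big(\|\Delta X\|+|\tau|\big). \tag{5}$$

The difference $\Delta z$ has the two expressions

$$\Delta z=M_p\Delta x+\|\hat x'\|\alpha\,e=M_{p'}\Delta x+\|\hat x\|\alpha'e. \tag{6}$$

Together with (2), they give

$$\langle\nu(z),\Delta z\rangle\ge\gamma(p,x)\|\hat x'\|\alpha,\qquad\langle\nu(z'),\Delta z\rangle\le\gamma(p',x')\|\hat x\|\alpha'.$$

Moreover,

$$\Big|\log\frac{\gamma(p,x)}{\gamma(p',x')}\Big|\le\frac{\Lambda\|\Delta z\|}k,\qquad\Big|\log\frac{\|\hat x'\|}{\|\hat x\|}\Big|\le\|\Delta x\|.$$

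Lemma 4 therefore yields

$$\alpha'\ge\psi_\Theta(\alpha),\qquad\text{where }\Theta=\frac{2\Lambda}{k}\|\Delta z\|+\|\Delta x\|. \tag{7}$$

If $\alpha\le\alpha'$, then (5) is clear. Otherwise, (7) forces $\alpha$ and $\alpha'$ to be nonzero and of the same sign, with ratio between $\exp(-\Theta)$ and $\exp(\Theta)$. Hence

$$\alpha-\alpha'\le\tanh(\Theta/2)\,|\alpha+\alpha'|\le\Theta|\tau|.$$

In this case we also have $\min\{|\alpha|,|\alpha'|\}\le|\tau|$. By (6) and Lemma 3(i), $\|\Delta z\|\le3\|\Delta X\|+\sqrt2|\tau|$. It follows that $\Theta\le H(\|\Delta X\|+|\tau|)$, which proves (5).

Expanding $\Delta\beta=\Delta p-h\Delta X$ and using (5), we obtain

$$\|\Delta\beta\|^2\ge\|\Delta p\|^2+h^2\|\Delta X\|^2-2hH|\tau|\|\Delta X\|-2hH\tau^2 .$$

Now $2hH|\tau|\|\Delta X\|\le\frac12h^2\|\Delta X\|^2+2H^2\tau^2$ and $h\le H$, so (3) follows. Finally, (4) follows from $|\tau|\le\|\Delta\beta\|$ and $2+8H^2\le9H^2$. $\square$

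Consider the compact set

$$\mathcal G=\{(p,x):\ \|p\|\le\sigma+2h,\ x\in S(p),\ \gamma(p,x)\ge k\}.$$

Any two of its points satisfy (2). By (3), $\Phi$ is injective on $\mathcal G$, so it is a homeomorphism onto its image. The next lemma shows that the image contains thin slabs on which the recovered parameter moves by almost no more than the slab's radius.

**Lemma 7.** *Let $(p,x)\in\mathcal G$ with $\|p\|\le\sigma+h$ and $\gamma(p,x)\ge2k$. Let $0<\rho\le\rho_*$ and $\beta=\Phi(p,x)$. Every point of*

$$\Sigma=\Big\{\beta'\in B(\beta,\rho):\ |\langle\beta'-\beta,X\rangle|\le\frac{\rho}{2H\sqrt D}\Big\}$$

*equals $\Phi(p',x')$ for some $(p',x')\in\mathcal G$ with $\|p'-p\|\le(1+2/D)\rho$.*

**Proof.** Fix $\beta'\in\Sigma$. Let $\mathcal C'=\{y\in\mathcal C:\|y-x\|\le2/H\}$, and put $p(y)=\beta'+hY$ for $y\in\mathcal C'$. Then

$$\|p(y)-p\|\le\rho_*+\frac{2h}H\le\frac{3h}H\le h,$$

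and

$$\|A_{p(y)}y-A_px\|\le\frac3H+\frac{3\sqrt2\,h}{H}\le\frac8H=\frac k\Lambda .$$

Thus $\|p(y)\|\le\sigma+2h$ and $\gamma(p(y),y)\ge k$.

Apply Lemma 1 to the continuous map $y\mapsto\nu_{p(y)}(y)$ on $\mathcal C'$. We obtain $x'\in\mathcal C'$ such that, with $p'=p(x')$,

$$\langle\nu_{p'}(x'),y-x'\rangle\ge0,\quad\forall y\in\mathcal C'. \tag{8}$$

Here $\Phi(p',x')=\beta'$, and (2) holds. By Lemma 3(i) and (4),

$$\|x'-x\|\le\frac{6H\rho_*}h=\frac2{H\sqrt D}<\frac2H .$$

The additional ball constraint is therefore inactive at $x'$. By convexity, (8) holds for all $y\in\mathcal C$. Hence $(p',x')\in\mathcal G$.

Using (4) again,

$$|\tau|\le|\langle\beta'-\beta,X\rangle|+\tfrac12\|\beta'-\beta\|\|X'-X\|\le\frac{\rho}{2H\sqrt D}+\frac{3H\rho^2}{2h}\le\frac{\rho}{H\sqrt D}.$$

Now (3) gives $\|p'-p\|^2\le(1+4/D)\rho^2\le(1+2/D)^2\rho^2$. $\square$

**Proposition 1.** *For each $t\ge\sqrt D$ there is a set $E\subset\mathbb R^D$ with $|E|\le21c_*Dt^{-1}|B_\sigma|$ and the following property. If $\|p_0\|\le\sigma$, $p_0\notin E$, $x_0\in S(p_0)$ and $\gamma(p_0,x_0)\ge3k$, then*

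$$\|x-x_0\|\le\frac{1320\,tH^3D^2}{\sigma}\;r_{p_0}(x),\quad\forall x\in\mathcal C. \tag{9}$$

**Proof.** Define a finite Borel measure on $\mathbb R^D$ by

$$V(U)=\big|\Phi\big(\mathcal G\cap(U\times\mathcal C)\big)\big|.$$

It is countably additive because $\Phi$ is injective on $\mathcal G$. Every point of $\Phi(\mathcal G)$ has norm at most $\sigma+3h$, so

$$V(\mathbb R^D)\le(1+3/D)^D|B_\sigma|\le21|B_\sigma| .$$

Let $E$ be the exceptional set of Lemma 2 for $V$ and $t$. It has the stated measure.

Take $p_0,x_0$ as in the statement, $x_1\in\mathcal C$, and any $r>r_{p_0}(x_1)$. It suffices to prove (9) at $x_1$ with $r$ in place of $r_{p_0}(x_1)$. Put

$$\rho=\tfrac12DHr,\qquad\ell=\min\{\|x_1-x_0\|,\,1/H\}.$$

If $\rho>\rho_*$, then $\|x_1-x_0\|\le2<3H^3D^{5/2}r/\sigma$. This is enough because $t\ge\sqrt D$. Assume from now on that $\rho\le\rho_*$.

*Step 1: Approximate solutions at all intermediate distances.* Choose $w\in\nu_{p_0}(x_1)+N_{\mathcal C}(x_1)$ with $\|w\|\le r$. Apply Lemma 5 with the unit vector $e'=\nu(A_{p_0}x_1)$, for which $a=1$. The resulting vector $g$ satisfies $\|g\|\le\sqrt2r\le h\le R/4$. Hence the matrices

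$$Z_\theta=Z(p_0)+\theta e'g^\top,\qquad0\le\theta\le1,$$

are admissible, with $x_0\in S(Z_0)$ and $x_1\in S(Z_1)$.

The compact set $\{(\theta,y):y\in S(Z_\theta)\}$ projects onto $[0,1]$ with connected fibers, so it is connected. Therefore, for each $s\in[0,\ell]$, there are $\theta$ and $y_s\in S(Z_\theta)$ with $\|y_s-x_0\|=s$. We have $\|A_{Z_\theta}y_s-A_{p_0}y_s\|\le2r$ and $\|M_{Z_\theta}-M_{p_0}\|\le r$. Consequently,

$$r_{p_0}(y_s)\le\|\nu_{p_0}(y_s)-\nu_{Z_\theta}(y_s)\|\le3\Lambda r+r\le4\Lambda r .$$

*Step 2: Exact solutions within the family $Z(p)$.* Since $s\le1/H$,

$$\gamma(p_0,y_s)\ge3k-\frac{3\Lambda}{2H}\ge2k .$$

Apply Lemma 5 at $y_s$, now with the vector $e$. It gives a parameter $p^s$ such that

$$\|p^s-p_0\|\le\frac{2\sqrt2\,\Lambda r}{k}\le\frac\rho D\le h,\qquad y_s\in S(p^s),\qquad\gamma(p^s,y_s)\ge2k .$$

Thus Lemma 7 applies to $(p^s,y_s)$. Let $\Sigma_s$ be the corresponding slab of radius $\rho$. By Lemma 3(ii), with $\xi=1/(2H)$, we have $|\Sigma_s|\ge|B_\rho|/(3H)$. By Lemma 7,

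$$\Sigma_s\subset\Phi\big(\mathcal G\cap(U\times\mathcal C)\big),\qquad\text{where }U=B\big(p_0,(1+4/D)\rho\big).$$

*Step 3: Packing.* If $|s-s'|\ge8\rho/h$, then Lemma 3(i) gives

$$\|\Phi(p^s,y_s)-\Phi(p^{s'},y_{s'})\|\ge\frac h2|s-s'|-\frac{2\rho}D>2\rho ,$$

so $\Sigma_s$ and $\Sigma_{s'}$ are disjoint. The interval $[0,\ell]$ contains at least $\ell h/(8\rho)$ points with this spacing. Since $p_0\notin E$,

$$\frac{\ell h}{8\rho}\cdot\frac{|B_\rho|}{3H}\le V(U)\le t(1+4/D)^D|B_\rho|\le55\,t|B_\rho| .$$

Hence $\ell\le1320\,tH\rho/h=660\,tH^2D^2r/\sigma$. Finally, $\|x_1-x_0\|\le2H\ell$, because $\mathcal C$ has diameter at most 2. This proves (9). $\square$

**Theorem 1.** *Assume (A1)–(A3), let $Z$ follow the perturbation model, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the set $EP(f_Z,\mathcal C)$ consists of one point $u^*$, and*

$$\|x-u^*\|\le\kappa\,r_Z(x),\quad\forall x\in\mathcal C,\qquad\text{where }\kappa=\frac{c_0\Lambda^3d^{11/2}}{\sigma\delta}. \tag{10}$$

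*Here $c_0$ is an absolute constant.*

**Proof.** Take $k=1/(3\sqrt d)$, so that $H=24\Lambda\sqrt d$, and take $t=42c_*dD/\delta$. The constant in (9) is then at most $\kappa$ for a suitable absolute $c_0$.

Let $e$ be one of the $2d$ vectors $\pm e_1,\dots,\pm e_d$. Let $\mathcal F_e$ be the event that there exist $x_0\in S(Z)$, $x\in\mathcal C$ and $w\in\nu_Z(x)+N_{\mathcal C}(x)$ with

$$\langle\nu(A_Zx_0),e\rangle\ge1/\sqrt d,\qquad\|x-x_0\|>\kappa\|w\| .$$

This event is a projection of a $\sigma$-compact set, so it is Borel.

For $e=\pm e_i$, condition on all rows of $Z$ except the $i$th. Then $Z=Z^\circ+ep^\top$, where $p$ is uniform in $B_\sigma$. Proposition 1 and Fubini's theorem give

$$\mathbb P(\mathcal F_e)\le21c_*D/t=\delta/(2d).$$

Suppose that none of these $2d$ events occurs, and choose $u^*\in S(Z)$. The unit vector $\nu(A_Zu^*)$ has inner product at least $1/\sqrt d$ with one of the vectors $e$. Hence (10) holds. Every solution has $r_Z=0$, so it equals $u^*$. $\square$

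**Remark 1.** The map $A_Z$ is invertible, and $A_Zu^*$ is the unique point of $EP(f,A_Z\mathcal C)$. Since $\|M_Z\|^2\le2$, inequality (10) gives
$$\|z-A_Zu^*\|\le2\kappa\operatorname{dist}\big(0,\nu(z)+N_{A_Z\mathcal C}(z)\big),\quad\forall z\in A_Z\mathcal C .$$
So Theorem 1 also describes a fixed bifunction on a randomly perturbed feasible set.

## 4. Convergence Analysis for the Algorithm

We recall the method of [1] for a bifunction $g$ that is differentiable in its second argument.

**Algorithm 1.**

**Initialization:** Take $u_{-1},u_0\in\mathcal C$, $\mu\in(0,1)$, $\lambda_0>0$, $\vartheta\in[0,1)$ and summable tolerances $\epsilon_n\ge0$.

**Step 1:** Pick $\vartheta_n\in[0,\vartheta]$ with $\vartheta_n\|u_n-u_{n-1}\|\le\epsilon_n$. Compute
$$\eta_n=u_n+\vartheta_n(u_n-u_{n-1}),\qquad v_n=\arg\min_{y\in\mathcal C}\Big\{\lambda_ng(\eta_n,y)+\tfrac12\|\eta_n-y\|^2\Big\}.$$
Stop if $v_n=\eta_n$.

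**Step 2:** With $\mathcal H_n=\{z:\langle\eta_n-\lambda_n\nabla_2g(\eta_n,v_n)-v_n,z-v_n\rangle\le0\}$, compute
$$u_{n+1}=\arg\min_{y\in\mathcal H_n}\Big\{\lambda_ng(v_n,y)+\tfrac12\|\eta_n-y\|^2\Big\}.$$

**Step 3:** Let $d_n=g(\eta_n,u_{n+1})-g(\eta_n,v_n)-g(v_n,u_{n+1})$. If $d_n\le0$, keep $\lambda_{n+1}=\lambda_n$. Otherwise, set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu(\|\eta_n-v_n\|^2+\|u_{n+1}-v_n\|^2)}{2d_n}\Big\}.$$

We apply the method to $g=f_Z$ with $\|Z\|\le R/4$. This bifunction is continuous, is pseudomonotone on $\mathcal C$, and satisfies (A2) with constant $2L$. Integrating along the segment from $y$ to $z$ gives the Lipschitz-type condition

$$g(x,z)-g(x,y)-g(y,z)\le2L\|x-y\|\|y-z\|\le L\|x-y\|^2+L\|y-z\|^2 .$$

Also $\mathcal C\subset\mathcal H_n$, by the optimality condition for $v_n$. These are the properties needed for the following result.

**Lemma 8** ([1], Lemmas 5 and 6)**.** *The stepsizes are nonincreasing and satisfy $\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\mu/(2L)\}$. For every $u^*\in EP(g,\mathcal C)$,*

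$$\|u_{n+1}-u^*\|^2\le\|\eta_n-u^*\|^2-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)\big(\|\eta_n-v_n\|^2+\|u_{n+1}-v_n\|^2\big). \tag{11}$$

The coefficient in (11) can be negative while the stepsize is adapting. The next bound covers those iterations.

**Lemma 9.** *For every $u^*\in EP(g,\mathcal C)$, we have $\|u_{n+1}-u^*\|\le(1+4\lambda_0L)^2\|\eta_n-u^*\|$.*

**Proof.** Put $a=2\lambda_0L$. Add the optimality conditions for $v_n$ and $u^*$, and use the monotonicity of $\nabla_2g(u^*,\cdot)$. This gives

$$\langle v_n-\eta_n,v_n-u^*\rangle\le\lambda_n\langle\nabla_2g(u^*,v_n)-\nabla_2g(\eta_n,v_n),v_n-u^*\rangle .$$

Hence $\|v_n-u^*\|\le(1+a)\|\eta_n-u^*\|$.

Next, add the inequality $u_{n+1}\in\mathcal H_n$ to the optimality condition for $u_{n+1}$, tested at $v_n$. The monotonicity of $\nabla_2g(v_n,\cdot)$ gives

$$\|u_{n+1}-v_n\|^2\le\lambda_n\langle\nabla_2g(\eta_n,v_n)-\nabla_2g(v_n,v_n),u_{n+1}-v_n\rangle .$$

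Hence $\|u_{n+1}-v_n\|\le a\|\eta_n-v_n\|\le a(2+a)\|\eta_n-u^*\|$. The claim follows from $1+3a+a^2\le(1+2a)^2$. $\square$

With $\kappa$ as in (10), define

$$\Gamma=1+\frac{2\kappa}{m\underline\lambda},\qquad q=1-\frac{1-\mu}{4\Gamma^2},$$

$$N_0=\frac{\log(\lambda_0/\underline\lambda)}{\log\frac{1+\mu}{2\mu}},\qquad Q=\big(2(1+4\lambda_0L)^2\big)^{N_0}.$$

The number $Q$ depends only on $\mu$ and $\lambda_0L$.

**Theorem 2.** *Assume (A1)–(A3). On the event of Theorem 1, which has probability at least $1-\delta$, every run of Algorithm 1 on $f_Z$ has the following properties.*

(i) *At each iteration, $\|\eta_n-u^*\|\le\Gamma\|\eta_n-v_n\|$. In particular, the method can stop only at $u^*$.*

(ii) *Every iterate satisfies*
$$\|u_n-u^*\|\le Q\Big(2q^n+\sum_{j=0}^{n-1}q^{n-j}\epsilon_j\Big).$$

(iii) *Suppose that $\epsilon_n\le\epsilon_0\zeta^n$ for some $\zeta\in(0,1)$, and let $0<\varepsilon\le\frac12$. The method stops at $u^*$, or reaches and maintains $\|u_n-u^*\|\le\varepsilon$, within*
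$$O\Big(\frac{\Lambda^8d^{11}}{\sigma^2\delta^2}\,\log\frac1\varepsilon\Big)$$
*iterations. The implied constant depends only on $\mu$, $\lambda_0L$, $\epsilon_0$ and $\zeta$.*

**Proof.** (i) The optimality condition for $v_n$ reads

$$\lambda_n^{-1}(\eta_n-v_n)-\nabla_2g(\eta_n,v_n)\in N_{\mathcal C}(v_n).$$

Moreover, $\nabla_2g(v_n,v_n)=\|K(A_Zv_n)\|\,\nu_Z(v_n)$. Since $N_{\mathcal C}(v_n)$ is a cone,

$$r_Z(v_n)\le\frac{\lambda_n^{-1}+2L}{m}\|\eta_n-v_n\|\le\frac{2}{m\underline\lambda}\|\eta_n-v_n\| .$$

Combining this with (10) and the triangle inequality proves (i).

(ii) By Lemma 8, at most $N_0$ indices satisfy $\lambda_{n+1}<\frac{2\mu}{1+\mu}\lambda_n$. At every other index, the coefficient in (11) is at least $(1-\mu)/2$. For those indices, (i) gives

$$\|u_{n+1}-u^*\|^2\le\Big(1-\frac{1-\mu}{2\Gamma^2}\Big)\|\eta_n-u^*\|^2\le q^2\|\eta_n-u^*\|^2 .$$

At the exceptional indices, Lemma 9 and $q\ge\frac12$ give the factor $2(1+4\lambda_0L)^2q$ in place of $q$. Now use $\|\eta_n-u^*\|\le\|u_n-u^*\|+\epsilon_n$ and $\|u_0-u^*\|\le2$, and iterate.

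(iii) Let $\bar q=\max\{q,\sqrt\zeta\}$. By (ii),

$$\|u_n-u^*\|\le Q\Big(2+\frac{\epsilon_0}{1-\sqrt\zeta}\Big)\bar q^{\,n}.$$

Since $(m\underline\lambda)^{-1}\le\Lambda\max\{(2\lambda_0L)^{-1},\mu^{-1}\}$, we have $\Gamma=O(\Lambda^4d^{11/2}/(\sigma\delta))$. The iteration count follows. $\square$

**Remark 2.** The algorithm uses none of $L,m,\sigma,\delta$. Part (i) shows that the stopping test used in the experiments of [1] certifies the distance to the solution. Part (ii) gives $\sum_n\|u_{n+1}-u_n\|<\infty$ for all summable tolerances. This summability is asserted in [1, Remark 1], although the inertial rule alone controls only $\sum_n\vartheta_n\|u_n-u_{n-1}\|$.

## 5. Applications to Variational Inequalities and Generic Problems

An operator $K$ is *quasimonotone* on $\Omega$ if $\langle K(z),z'-z\rangle>0$ implies $\langle K(z'),z'-z\rangle\ge0$ for all $z,z'\in\Omega$.

**Corollary 1.** *Let $K:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, and suppose that it is quasimonotone with $\|K\|\ge m>0$ on $\Omega$. Then Theorems 1 and 2 hold for the variational inequality on $\mathcal C$ with operator $x\mapsto M_Z^\top K(A_Zx)$.*

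**Proof.** Suppose that $\langle K(z),z'-z\rangle\ge0$. Apply quasimonotonicity to $z$ and $z'+tK(z)$, and let $t\downarrow0$. This shows that $K$ is pseudomonotone on $\Omega$. Hence $f(x,y)=\langle K(x),y-x\rangle$ satisfies (A1)–(A3). $\square$

Without (A3), we obtain a dichotomy.

**Corollary 2.** *Let $f$ vanish on the diagonal, satisfy (A2), and be pseudomonotone on an open convex set $U$. For Lebesgue-almost every affine map $A:\mathbb R^d\to\mathbb R^d$ with $A(\mathcal C)\subset U$, at least one of the following holds:*

(a) *$K$ has a zero in $A(\mathcal C)$;*

(b) *the bifunction $f(A\cdot,A\cdot)$ has a unique equilibrium on $\mathcal C$, and every run of Algorithm 1 with geometrically decreasing tolerances stops at it or converges to it R-linearly.*

**Proof.** Singular maps form a null set. Let $A_0$ be invertible, with $A_0(\mathcal C)\subset U$, and suppose that (a) fails for $A_0$. By compactness, $f(A_0\cdot,A_0\cdot)$ satisfies (A1)–(A3) for suitable $R,L,m$.

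Letting $\delta\downarrow0$ in Theorems 1 and 2 gives (b) for almost every map $A_0\circ A_Z$ with $Z$ in the support of the perturbation. The correspondence $Z\mapsto A_0\circ A_Z$ is an affine bijection, so these maps form a neighborhood of $A_0$. Countably many such neighborhoods cover all the maps $A_0$ under consideration. $\square$

**Remark 3.** If $\langle\nu,e\rangle\ge3k$ on $\Omega$ for one fixed $e$, Proposition 1 shows that perturbing in that direction alone suffices. This includes constant shifts of monotone problems. For a monotone Lipschitz $F$ on $\mathbb R^{d-1}$, take $K(y,s)=(F(y),1)$ and $\mathcal C=\mathcal C_0\times\{0\}$. Perturbing the last row of $Z$ produces the variational inequality for $F+b$ on $\mathcal C_0$, where $b$ consists of the first $d-1$ entries of that row.

## 6. Examples

**Example 1** (Constant shifts leave the class)**.** The operator in [1, Example 1] is $K(u)=\|u\|c$, with $c=(0,1,1,1,1)$. Let $b\notin\mathbb Rc$. For $u\notin\operatorname{span}\{b,c\}$, choose $v$ such that

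$$\langle c,v\rangle=1,\qquad\langle b,v\rangle=-\|u\|,\qquad\langle u,v\rangle=-1 .$$

Then $\langle K(u)+b,v\rangle=0$, while $\langle K(u+tv)+b,v\rangle=\|u+tv\|-\|u\|<0$ for small $t>0$. Thus $K+b$ is not pseudomonotone on any nonempty open convex set.

**Example 2** (A perturbation is needed, and translations do not suffice)**.** Let $f(x,y)=y_2-x_2$ and $\mathcal C=\{(s,t):s^4\le t\le\frac14\}$. Conditions (A1)–(A3) hold, the solution is $0$, and translations do not change $f$.

With $\vartheta=0$, Algorithm 1 reduces to $u_{n+1}=P_{\mathcal C}(u_n-\lambda_0e_2)$. Start from $u_0=(s_0,s_0^4)$ with $s_0>0$. Then $u_n=(s_n,s_n^4)$, where

$$0<s_{n+1}<s_n,\qquad s_n-s_{n+1}\le4\lambda_0s_n^3 .$$

As $s_n\to0$, the ratio $s_{n+1}/s_n$ tends to 1, so convergence is not R-linear.

**Example 3** (Condition (A3) cannot be omitted)**.** Let $\mathcal C$ be the unit ball, and consider the variational inequality for $K(z)=\min\{1,\|z\|^2\}z$. Conditions (A1) and (A2) hold. For every $Z$ with $\|Z\|\le\frac14$, the solution $u^*=A_Z^{-1}(0)$ is an interior point, and the perturbed operator is $O(\|x-u^*\|^3)$ near it.

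With $\vartheta=0$, it follows that $\|u_{n+1}-u_n\|=O(\|u_n-u^*\|^3)$ near $u^*$. No such run converges R-linearly unless it lands exactly on $u^*$.

**Example 4** (The factor $1/(\sigma\delta)$ is optimal)**.** Let $K\equiv e_2$ and $\mathcal C=\{se_1:|s|\le1\}$. When $Z_{21}\ne0$, the solution is $e_1$ or $-e_1$, while $r_Z(0)=|Z_{21}|$. Any error bound constant is therefore at least $1/|Z_{21}|$.

Let $\delta\le\frac13$, and apply Lemma 3(ii) with $\xi=3\delta/2$. With probability greater than $\delta$, the constant is at least $2\sqrt D/(3\sigma\delta)$.

**Discussion on the Results.**

(1) Under (A1)–(A3), slow convergence is unstable under affine perturbation. No structure of the convex set $\mathcal C$ is used, and the probability estimate is uniform over all instances with the given parameters.

(2) The guarantees concern the perturbed problem, as always in smoothed analysis. They are finite-dimensional and require a Lipschitz gradient.

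(3) Fixed point problems for self-maps $T$ of $\mathcal C$ are outside the scope of Theorems 1 and 2, since $I-T$ vanishes at their solutions.

(4) The best exponent of $d$ in (10) lies between $1/2$ and $11/2$. We have not determined it.
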